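\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Global convergence of shooting by continuation]{Almost sure global convergence of shooting by continuation for a class of state-constrained control-affine problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider one-parameter families of smooth control-affine problems with a bounded scalar control, a first order scalar state constraint and endpoint equality constraints. We assume that the normal extremals of the family are bounded and that, along them, the control field does not vanish, the boundary control is strictly admissible and a strengthened generalized Legendre-Clebsch condition holds. After a small random perturbation, the extremals almost surely form curves on which the sequence of bang, singular and constrained arcs changes at isolated points, by one of nineteen explicit transitions. If the initial problem has a single extremal, which is nondegenerate, continuation reaches an extremal of the perturbed final problem after finitely many transitions, and shooting converges quadratically to it. No arc structure and no second order sufficient condition are assumed. The hypotheses are verified for nonlinear systems of linear growth with inputs limited in amplitude and rate, a free final state, and a cost whose Hessian in the inputs is diagonal and positive. For these systems any number of inputs is allowed.
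\end{abstract}

\maketitle

\section{Introduction}

This article concerns the computation of extremals for the system
\[
\dot x_t=f_0(t,x_t)+u_tf_1(t,x_t)\quad\text{for a.a. }t\in[0,T],
\]
under the control, state and endpoint constraints
\[
u_-\le u_t\le u_+,\qquad g(t,x_t)\le0,\qquad \Phi(x_0,x_T)=0 .
\]
Aronna, Bonnans and Goh \cite{ABG22}, building on \cite{ABM13,ABG16}, proved that a shooting algorithm for such problems converges locally quadratically. Their theorem requires a finite and known sequence of bang, singular and constrained arcs, a second order sufficient condition, and a starting point close to the solution. The sequence of arcs and the starting point must be supplied by another method.

In practice these data are often sought by continuation. An easy problem is deformed into the given one, and the shooting function is changed whenever an arc appears or disappears; see Cots \cite{Cots} and Cots {\em et al.} \cite{CGGW}. Another possibility is to regularize the problem \cite{BMT,Oguri}. Three questions have to be answered to justify continuation. Which changes of structure occur? Are they finite in number? Does the path reach the final problem?

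We answer these questions for a family $(P_\alpha)_{\alpha\in[0,1]}$ whose normal extremals are bounded and satisfy three pointwise conditions: $f_1\neq0$, the state constraint is of first order with a strictly admissible boundary control, and the generalized Legendre-Clebsch inequality is strict wherever an admissible singular control exists. After a small random perturbation, the following holds with probability one.
\begin{itemize}
\item Up to symmetry, each change of structure is one of the nineteen transitions of Table \ref{Table}, and the path continues through it in exactly one way.
\item If $(P_0)$ has a single extremal, which is nondegenerate, the path issued from it reaches $\alpha=1$ after finitely many transitions, and it can be followed with finitely many Newton iterations (Theorem \ref{ThMain}).
\end{itemize}
The final problem need not be perturbed if its extremals are nondegenerate. If it is degenerate and is left unperturbed, the path approaches the set of its extremals. In Theorem \ref{ThRate} we treat a class of nonconvex problems, with several controls and state constraints and an arbitrary horizon, for which all hypotheses bear on the data only. In the convex case the method yields the global minimum. In general it yields an extremal, which need not be a minimum.

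The closest earlier results are the continuation methods of Bonnans and Hermant \cite{BH08} and Hermant \cite{Her10}, which handle the appearance of boundary arcs. They require the strengthened Legendre-Clebsch condition, which excludes control-affine problems, and they assume finitely many junctions and a second order sufficient condition along the path. Local changes of structure in time-optimal problems were analyzed by Kostyukova and Kostina \cite{KK}, and Weiss \cite{Weiss} gave a finite parametric algorithm for separated continuous linear programs. Our results are a counterpart, for optimal control, of the theory of generic one-parameter nonlinear programs of Kojima and Hirabayashi \cite{KH} and of Jongen, Jonker and Twilt \cite{JJT}. The use of Sard's theorem to obtain convergence with probability one is due to Chow, Mallet-Paret and Yorke \cite{CMY}.

Section \ref{SecProblem} contains the hypotheses and the local properties of extremals. The shooting function is studied in Section \ref{SecShooting} and the transitions in Section \ref{SecTrans}. Convergence is proved in Section \ref{SecConv}, and Section \ref{SecAppl} presents the application.

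\medskip
\noindent{\bf Notations.} States are column vectors and costates are row vectors. The value of $h$ at time $t$ is $h_t$ or $h(t)$, and its one-sided limits are $h(t\pm)$. Smooth means $C^\infty$. A {\em subword} of a word is obtained by deleting any number of its letters.

\section{The problem}\label{SecProblem}

For $\alpha\in[0,1]$ consider the problem
\begin{equation}\tag{$P_\alpha$}
\begin{gathered}
\min\ \int_0^TL(t,x_t)\,\dd t+\phi(x_0,x_T);\qquad \dot x_t=f_0(t,x_t)+u_tf_1(t,x_t),\\
u_-\le u_t\le u_+,\qquad g(t,x_t)\le0,\qquad\Phi(x_0,x_T)=0 .
\end{gathered}
\end{equation}
Here $x_t\in\RR^n$, the bounds $u_-<u_+$ are finite, $g$ is scalar and $\Phi$ has values in $\RR^q$. The data $f_0,f_1,L,g,\phi,\Phi$ are smooth in their arguments and in $\alpha\in\RR$, which we omit from the notation.

\subsection{Extremals}
Let $K:=\{t:g(t,x_t)=0\}$ be the contact set, $z:=(x,p)$, and let $\sigma:=pf_1$ be the switching function.

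\begin{definition}
An {\em extremal} consists of a feasible pair $(u,x)$, a row vector $\Psi$, a measure $\mu\ge0$ supported in $K$ and a costate $p$ of bounded variation, such that $u_t$ minimizes $u\mapsto\sigma_tu$ on $[u_-,u_+]$ for a.a. $t$, and
\begin{gather}
-\dd p=\big(L_x+p(f_{0,x}+uf_{1,x})\big)\dd t+g_x\,\dd\mu\quad\text{on }(0,T),\\
\label{transv}
(-p_0,p_T)=D_{(x_0,x_T)}\big(\phi+\Psi\Phi+\gamma_0\,g(0,x_0)+\gamma_T\,g(T,x_T)\big).
\end{gather}
Here $p_0:=p(0+)$, $p_T:=p(T-)$, $\gamma_0:=\mu(\{0\})$ and $\gamma_T:=\mu(\{T\})$. The {\em size} of the extremal is $\|x\|_\infty+|\Psi|+\mu([0,T])$.
\end{definition}

Thus all our extremals are normal. On the space of the variables $(t,z)$ define the vector fields
\[
X_0:=\partial_t+f_0\partial_x-(L_x+pf_{0,x})\partial_p,\qquad X_1:=f_1\partial_x-pf_{1,x}\partial_p,\qquad X_g:=-g_x\partial_p,
\]
and the functions
\[
a:=X_0g,\quad b:=X_1g,\quad c:=X_0\sigma,\quad \rho:=X_0c,\quad r:=-X_1c,\quad e:=X_gc .
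\]
Along an extremal,
\begin{equation}\label{basic}
\dot g=a+ub,\qquad \dd\sigma=c\,\dd t-b\,\dd\mu,\qquad \dd c=(\rho-ur)\,\dd t+e\,\dd\mu .
\end{equation}
The boundary control is $u_C:=-a/b$ and the singular control is $u_S:=\rho/r$, where they are defined. For $j\in\{-,+,C\}$ set
\[
Y_j:=X_0+u_jX_1,\qquad\psi_j:=Y_jc=\rho-u_jr,\qquad \psi_j^{(k)}:=Y_j^k\psi_j ,
\]
and write $\psi_j',\psi_j''$ for $k=1,2$. The index $j=C$ is used only near contact points. Note that $\psi_j=r(u_S-u_j)$ if $r\ne0$.

We make the following hypotheses on the extremals of all the problems $(P_\alpha)$, $\alpha\in[0,1]$.
\begin{itemize}
\item[(H1)] Their sizes are bounded.
\item[(H2)] At their contact points, $b\ne0$ and $u_-<u_C<u_+$.
\item[(H3)] Along them $f_1\ne0$, and $r>0$ wherever $\sigma=c=0$ and $\psi_-\psi_+\le0$.
\end{itemize}

\begin{remark}
In \cite{ABG22}, condition (H2) is imposed on the solution, and so is the strengthened generalized Legendre-Clebsch condition $r>0$ on its singular arcs. In the terminology of Kupka \cite{Kup87}, (H3) allows hyperbolic and parabolic double zeros of $\sigma$, as well as saturation of $u_S$, and excludes elliptic ones. It also excludes Fuller points, at which infinitely many switchings may accumulate in a stable way \cite{Kup90}.
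\end{remark}

Two symmetries will be used. The change $u\mapsto-u$ reverses the signs of $b,\sigma,c$ and exchanges the two bounds. Hence {\em near a given contact point we may and do assume that $b>0$}. Time reversal, combined with $(u,p)\mapsto(-u,-p)$, preserves $b$ and $c$, reverses $\sigma$ and exchanges the bounds.

The next lemma extends known junction conditions \cite{Mau77,ABG16} to arbitrary contact sets.

\begin{lemma}\label{LemMult}
Along an extremal satisfying {\rm(H2)}, $\sigma=0$ on $K\cap(0,T)$, and $b\sigma\le0$ at $T$ if $T\in K$. On $(0,T)$ the measure $\mu$ has the density $\nu=(c/b)\mathbf 1_K$. In particular $z$ is Lipschitz continuous.
\end{lemma}

\begin{proof}
Let $\theta\in K$, $\theta>0$. If $\sigma(\theta-)>0$, then $u=u_-$ just before $\theta$, so $g$ decreases strictly to $0$, which is impossible. Thus $\sigma(\theta-)\le0$, and similarly $\sigma(\theta+)\ge0$ if $\theta<T$. For $\theta\in K\cap(0,T)$ the jump of $\sigma$ is $-b\mu(\{\theta\})\le0$, so there is no atom and $\sigma_\theta=0$. By the coarea formula, the derivative of a continuous function of bounded variation has no mass on a level set. Hence $c\,\dd t=b\,\dd\mu$ on $K\cap(0,T)$.
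\end{proof}

\subsection{Perturbed problems}
Fix a smooth function $w$ with $w(0)=0$ and $w>0$ on $(0,1)$. The main examples are $w=\alpha$ and $w=\alpha(1-\alpha)$. Problem $(P_\alpha^\pi)$ is obtained by replacing $f_0$, $L$, $\phi$, $\Phi$ with
\[
f_0+w(\alpha)\xi_t,\qquad L+w(\alpha)\eta_tx,\qquad \phi+w(\alpha)\,\beta\cdot(x_0,x_T),\qquad \Phi+w(\alpha)\zeta,
\]
where $\xi_t=\sum_{k\ge0}\xi^kt^k/k!$ and $\eta_t=\sum_{k\ge0}\eta^kt^k/k!$. The sequence $\pi$ lists the coordinates of $\beta$, $\zeta$ and of the vector coefficients $\xi^k,\eta^k$. It is drawn from $Q:=[-\eps,\eps]^{\mathbb N}$ according to the product of uniform laws. The space $Q$ is compact and $\pi\mapsto(\xi,\eta)$ is continuous into $C^\infty$.

Fix $R$ strictly larger than the supremum of the sizes in (H1). Let $\E^\pi$ be the set of pairs formed by $\alpha\in[0,1]$ and an extremal of $(P^\pi_\alpha)$ of size at most $R$. Convergence in $\E^\pi$ means convergence of $(\alpha,\Psi,\gamma_0,\gamma_T)$ and uniform convergence of $z$.

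\begin{lemma}\label{LemCompact}
If $\eps$ is small enough then, for all $\pi\in Q$, the set $\E^\pi$ is compact, and its elements have size less than $R$ and satisfy {\rm(H2)} and {\rm(H3)}.
\end{lemma}

\begin{proof}
Take a sequence of extremals of size at most $R$, with $\eps\to0$. Along a subsequence, $\alpha$ and $\Psi$ converge, $x$ converges uniformly, and $u$ and $\mu$ converge weakly$^*$. The fundamental matrices of the costate equations converge uniformly, so $p$ converges boundedly almost everywhere. The limit is therefore an extremal of the unperturbed family, and the sizes converge. Since the limit satisfies (H2), so do the terms of large index, with $|b|$ bounded below. By Lemma \ref{LemMult} their costates are equi-Lipschitz and converge uniformly. Hence they also satisfy (H3). For fixed $\pi$, the same argument proves compactness.
\end{proof}

From now on $\eps$ is fixed as in this lemma, and all functions are computed with the perturbed data.

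\subsection{Arcs and events}
An {\em arc} is a maximal open interval on which one of the following sets of conditions holds:
\[
\begin{array}{llll}
B_-: & \sigma>0; & \qquad S: & \sigma=0,\ \ g<0,\ \ \psi_->0>\psi_+;\\
B_+: & \sigma<0; & \qquad C: & g=0,\ \ c/b>0 .
\end{array}
\]
We write $B$ for either of $B_\pm$. The times that belong to no arc, including $0$ and $T$, are the {\em events}. Since the inequalities are strict, an event may separate two arcs of the same kind. By \eqref{basic}, $\dot\sigma=c$ and $\dot c=\psi_\pm$ on $B_\pm$ arcs. Near a contact point, $g$ increases on $B_+$ arcs and decreases on $B_-$ arcs, and
\begin{equation}\label{SC}
\dot g=(b/r)\,\psi_C\ \text{ on $S$ arcs},\qquad \dot c=\psi_C+(e/b)\,c\ \text{ on $C$ arcs}.
\end{equation}

\begin{lemma}\label{LemRules}
Consider an element of $\E^\pi$ on an open interval $I$ on which $b>0$, or which contains no contact point.
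\begin{itemize}
\item[(i)] If $c>0$ on $I$, its arcs form a subword of $B_+CB_-$. If $c<0$, they form a subword of $B_-B_+$.
\item[(ii)] If $\psi_->0>\psi_+$ on $I$, then $\{\sigma=0\}$ is an interval. The arcs form a subword of $BSB$ if there is no contact, of $BSCB$ if $\psi_C>0$, and of $BCSB$ if $\psi_C<0$.
\item[(iii)] A $B_\pm$ arc with $\sigma=0$ at both ends contains a point where $\pm\psi_\pm>0$. If also $c=0$ at both ends, it contains two zeros of $\psi_\pm$.
\item[(iv)] If $b>0$, an $S$ arc in $I$ with $g=0$ at both ends contains a zero of $\psi_C$, and so does a $C$ arc with $c=0$ at both ends.
\end{itemize}
The arcs listed in {\rm(i)} and {\rm(ii)} cover $I$ except for their junctions.
\end{lemma}

\begin{proof}
By Lemma \ref{LemMult}, $\dot\sigma=c\,\mathbf 1_{I\setminus K}$. If $c>0$, then $\sigma$ is nondecreasing and any interval on which it vanishes lies in $K$. If $c<0$, then $K$ is negligible since $\nu\ge0$. This gives (i). Items (iii) and (iv) follow from $\ddot\sigma=\psi_\pm$, from \eqref{SC} and from Rolle's theorem, with an integrating factor for $C$ arcs.

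In (ii), the set $J=\{\sigma=0\}$ is an interval by (iii). In its interior, the components of $J\setminus K$ are $S$ arcs. If $\psi_C>0$, none of them starts at a contact point, so $K\cap J$ is a final subinterval of $J$. In the interior of the latter $c\ge0$, and then $c>0$ by \eqref{SC}. The case $\psi_C<0$ is symmetric.
\end{proof}

We say that an extremal has {\em finite order} if, at each of its points where $\sigma=c=0$, none of the sequences $(\psi_j^{(k)})_{k\ge0}$ vanishes identically. Here $j=C$ is included only at contact points.

\begin{proposition}\label{PropFinite}
An element of $\E^\pi$ of finite order has finitely many events.
\end{proposition}

\begin{proof}
By compactness and time reversal, it suffices to show that for each $\theta<T$ some interval $I=(\theta,\theta+\delta)$ lies in one arc. We reduce $\delta$ whenever needed.

{\em Step 1.} We show that either the conclusion holds, or else $\sigma=c=\psi_j=0$ at $\theta$ for some $j$ and
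\begin{equation}\label{star}
|u-u_j|=O(|\psi_j|)\quad\text{a.e. on }I ,
\end{equation}
and that in the latter case it is enough to prove that $\psi_j\ne0$ on $I$.

If $\sigma_\theta\ne0$ there is nothing to prove, and if $c_\theta\ne0$ we use Lemma \ref{LemRules}(i). Let $\sigma_\theta=c_\theta=0$. If $\psi_-\psi_+>0$ at $\theta$, then $c$ is strictly monotone on $I$, because $\nu=O(|c|)$, and (i) applies again. Otherwise $r>0$, $\psi_-\ge0\ge\psi_+$, and at most one $\psi_j$ vanishes at $\theta$. If none does, we use (ii).

Suppose that $g=\psi_C=0$ at $\theta$. By (ii), either $I$ lies in a $B$ arc or $\sigma=0$ on $I$. In the second case $u\in\{u_C,u_S\}$ a.e., which gives \eqref{star}, and (ii) concludes once $\psi_C\ne0$ on $I$.

Suppose that $\psi_-=0$ at $\theta$; the case of $\psi_+$ is the same. By (iii), either $I$ lies in a $B_+$ arc or $\sigma\ge0$ on $I$. Assume the latter. Almost everywhere on $\{\sigma=0\}\setminus K$ we have $c=0$ and $\dot c=0$. So, off $K$, the control belongs to $\{u_-,u_S\}$ and is close to $u_-$. If $g_\theta=0$, then $\dot g$ has a fixed sign off $K$, and $K\cap I$ is an interval. We may thus assume that $I\subset K$ or $I\cap K=\emptyset$. In the first case $I$ lies in a $C$ arc, since $\psi_C\neq0$. In the second, \eqref{star} holds. Moreover $\ddot\sigma\le\psi_-$, so $\psi_-$ cannot be negative throughout $I$. If it does not vanish on $I$ it is therefore positive, and (ii) concludes.

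{\em Step 2.} Let $M(t):=\max_{[\theta,t]}|\psi_j|$, and let $\bar z$ be the integral curve of $Y_j$ with $\bar z_\theta=z_\theta$. From \eqref{basic}, \eqref{star} and Gronwall's lemma we get first $|c_t|+\nu_t=O((t-\theta)M(t))$, and then $|z_t-\bar z_t|=O((t-\theta)M(t))$. Since the order is finite, there are $k\ge1$ and $A\ne0$ with
\[
\psi_j(t,z_t)=(A+o(1))(t-\theta)^k+O\big((t-\theta)M(t)\big).
\]
Hence $M(t)=O((t-\theta)^k)$, the last term is negligible, and $\psi_j\ne0$ on $I$.
\end{proof}

\section{Shooting formulation}\label{SecShooting}

\subsection{The codimension of an event}
Consider an extremal of finite order with events $0=\tau_0<\dots<\tau_N=T$. By (H2) and (H3), at most one $\psi_j$ vanishes at a point where $\sigma=c=0$. The {\em active functions} at an event are:
\begin{itemize}
\item $g$, if it vanishes, and at an endpoint also the atom $\gamma$, if it vanishes;
\item the terms of the sequence $\sigma,c,\psi_j,\psi_j',\psi_j'',\dots$ that precede its first nonzero term, where $j$ is chosen so that $\psi_j=0$ if possible.
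\end{itemize}
Let $m_k$ be their number at $\tau_k$. Set $d_k:=0$ if $(\tau_{k-1},\tau_k)$ is a $B$ arc, $d_k:=1$ otherwise, and $d_0:=d_{N+1}:=0$. The {\em codimensions} of the event $\tau_k$ and of the extremal are
\begin{equation}\label{codim}
\kappa_k:=m_k-1-d_k-d_{k+1},\qquad\kappa:=\sum_{k=0}^N\kappa_k .
\end{equation}
We have $\kappa_k\ge0$. Indeed, $\sigma$ is active at every interior event, $\sigma,c$ are active at the ends of an $S$ arc, and $\sigma,g$ at the ends of a $C$ arc. A third function is active between two $S$ arcs or two $C$ arcs. At an endpoint, $g$ or $\gamma$ is active.

\subsection{The shooting function}
The $k$th arc is an integral curve of $Y_\pm$, of $X_0+u_SX_1$ or of $Y_C+(c/b)X_g$, according to its kind. Let $\varphi_k$ be the flow of this field from time $\tau_{k-1}$ to time $\tau_k$. The field preserves the family of manifolds $\N_k(t)$ given, respectively, by $\RR^{2n}$, by $\{\sigma=c=0\}$ and by $\{\sigma=g=0\}$. These have dimension $2n-2d_k$ near the closed arc, because $f_1\ne0$, $X_1\sigma=0$, and $X_1c\ne0$ or $X_1g\ne0$ there. Let $\Pi_k$ select $2n-2d_k$ coordinates that form a chart of $\N_k(\tau_k)$ at the end of the arc.

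The unknowns are $\omega:=\big((\tau_k)_{k=1}^{N-1},(z^k)_{k=0}^N,\Psi,\gamma_0,\gamma_T\big)$, and the {\em shooting function} is
\begin{equation}\label{shoot}
\Sh(\omega,\alpha):=\begin{pmatrix}
\big(\text{active functions at }(\tau_k,z^k)\big)_{k=0}^N\\[2pt]
\big(\Pi_k(\varphi_k(z^{k-1})-z^k)\big)_{k=1}^N\\[2pt]
\Phi(x^0,x^N)\ \text{ and the residual of \eqref{transv}}
\end{pmatrix}.
\end{equation}
When the first block vanishes, $\varphi_k(z^{k-1})$ and $z^k$ both lie on $\N_k(\tau_k)$, so the second block locally expresses their equality. By \eqref{codim},
\begin{equation}\label{count}
\text{number of equations}=\dim\omega+\kappa .
\end{equation}
For $\kappa=0$ this is a square variant of the shooting system of \cite{ABG22}. The function $\Sh$ is determined by the word of arcs, the active functions and the $\Pi_k$. There are countably many such choices.

\begin{definition}
An extremal is {\em nondegenerate} if it has finite order, $\kappa=0$ and $D_\omega\Sh$ is invertible.
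\end{definition}

\subsection{Transversality}

\begin{proposition}\label{PropSard}
For almost every $\pi\in Q$, each element of $\E^\pi$ with $w(\alpha)>0$ has finite order, and $D_{(\omega,\alpha)}\Sh$ is onto at it. In particular $\kappa\le1$, and this derivative is invertible when $\kappa=1$. If $w(1)>0$, the elements with $\alpha=1$ are nondegenerate.
\end{proposition}

\begin{proof}
We use the following form of Sard's theorem. Let $G(y,\pi)$, with $y$ finite dimensional, be smooth in $(y,\pi_1,\dots,\pi_d)$ for each $d$, with jointly continuous derivatives. Then for almost every $\pi$, $D_yG$ is onto at each zero at which $D_{(y,\pi_1,\dots,\pi_d)}G$ is onto for some $d$. For fixed $d$ and $(\pi_i)_{i>d}$ this is the parametric transversality theorem. The exceptional set is $\sigma$-compact, so Fubini's theorem applies, and we take the union over $d$.

Fix a point $(\alpha,\tau,z)$ with $wf_1\ne0$, and vary $\eta$ in a direction equal to $(t-\tau)^kf_1(\tau,x)^\top$ near $\tau$. The terms of the sequence $\sigma,c,\psi_j,\dots$ are the $Y_j^i\sigma$, $i\ge0$. Along the integral curve of $Y_j$ through $(\tau,z)$ the state does not change, and the variation of $\sigma$ is $-w|f_1|^2(t-\tau)^{k+1}/(k+1)$ to leading order. Consequently,
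\begin{equation}\label{triang}
\text{at $(\tau,z)$, this variation changes $Y_j^{k+1}\sigma$, but not $g$ nor $Y_j^i\sigma$ for $i\le k$.}
\end{equation}
Apply Sard's theorem to $G=(\psi_j^{(k)})_{k=0}^{2n+2}$ with $y=(\alpha,t,z)\in\RR^{2n+2}$. Since $D_yG$ cannot be onto, $G$ has almost surely no zero with $wf_1\ne0$. This proves that the order is finite.

Next we show that, at an extremal of finite order with $w(\alpha)>0$, the derivative of $\Sh$ with respect to $(\omega,\beta,\zeta,\xi,\eta)$ is onto when arbitrary smooth variations of $\xi,\eta$ are allowed. The derivative of the first block of \eqref{shoot} is onto: one acts successively on $\gamma$, on $g$ through $x^k$, on $\sigma$ through $p^k$, and on the other active functions by \eqref{triang}, with variations supported near $\tau_k$. The parameters $\beta,\zeta$ act surjectively on the third block and do not affect the others.

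It remains to act on the $k$th component of the second block alone. Given a tangent vector $v$ to $\N_k(\tau_k)$ at $z^k$, choose a smooth family of curves $z^s_t\in\N_k(t)$, $t\in[\tau_{k-1},\tau_k]$, with the following properties. They coincide with the arc for $s=0$ and for $t$ near $\tau_{k-1}$, they solve the equation of the arc for $t$ near $\tau_k$, and $\partial_sz^s_{\tau_k}=v$ at $s=0$. The residual of $z^s$ in that equation is supported inside the arc. Add it to $(w\xi,-w\eta)$. Then $z^s$ solves the new state and costate equations, with $\sigma\equiv0$ in the case of an $S$ arc and $\sigma\equiv g\equiv0$ in that of a $C$ arc. By \eqref{basic}, it is an integral curve of the corresponding field for the new data. Differentiation at $s=0$ gives a variation of $(\xi,\eta)$ that changes the $k$th component by $\Pi_kv$ and changes nothing else.

The derivative is continuous with respect to the $C^\infty$ topology on $(\xi,\eta)$, for which polynomials are dense. So finitely many coordinates of $\pi$ suffice to make it onto. We apply Sard's theorem to each of the countably many functions $\Sh$, with $y=(\omega,\alpha)$, and also with $y=\omega$ and $\alpha=1$. The remaining claims follow from \eqref{count}.
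\end{proof}

\section{Changes of the arc structure}\label{SecTrans}

\subsection{Events of codimension zero and one}
We write $S|C$ for an event with an $S$ arc on its left and a $C$ arc on its right, $S|$ for the final time of an extremal ending with an $S$ arc, and so on. The last three columns of Table \ref{Table} are explained in Section \ref{SecHalf}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{rllllll}
\hline
 & Active & Signs & Event & \multicolumn{2}{l}{Half-branches} & $(i,j)$\\
\hline
1 & $\sigma,g$ & $c>0$ & $B_+|B_-$ & $-g$ & $B_+CB_-$ & \\
2 & $\sigma,c$ & $\psi_->0>\psi_+$ & $B_+|B_-$ & $c$ & $B_+SB_-$ & \\
3 & $\sigma,c$ & $\psi_->0>\psi_+$ & $B_-|B_-$ & $\sigma$ & $B_-SB_-$ & \\
4 & $\sigma,c$ & $\psi_-,\psi_+>0$ & $B_-|B_-$ & $\sigma$ & $B_-B_+B_-$ & $(1,1)$\\
5 & $\sigma,c,g$ & $\psi_C>0>\psi_+$ & $B_+|C$ & $c$ & $B_+SC$ & \\
6 & $\sigma,c,g$ & $\psi_C>0>\psi_+$ & $S|B_-$ & $-g$ & $SCB_-$ & \\
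7 & $\sigma,c,\psi_+$ & $\psi_+'>0$ & $S|B_-$ & $-\psi_+$ & $SB_+B_-$ & $(2,1)$\\
8 & $\sigma,c,g,\psi_+$ & $\psi_+'>0$ & $S|C$ & $-\psi_+$ & $SB_+C$ & $(2,1)$\\
9 & $\sigma,c,\psi_-,\psi_-'$ & $\psi_-''>0$ & $S|S$ & $\psi_-$ & $SB_-S$ & $(2,2)$\\
10 & $\sigma,c,g,\psi_C$ & $\psi_C'<0$ & $S|S$ & $-g$ & $SCS$ & $(1,1)$\\
11 & $\sigma,c,g,\psi_C$ & $\psi_C'>0$ & $C|C$ & $c$ & $CSC$ & $(1,1)$\\
\hline
12 & $\gamma,\sigma$ & $c>0$ & $B_+|$ & $-\sigma$ & $B_+B_-$ & \\
13 & $\gamma,g$ & $\sigma<0$ & $B_+|$ & $-g$ & $\gamma$ & \\
14 & $\sigma,g$ & $c>0$ & $B_+|$ & $-\sigma$ & $B_+C$ & \\
15 & $\gamma,\sigma,g$ & $c>0$ & $C|$ & $\gamma$ & $CB_-$ & \\
16 & $\gamma,\sigma,c$ & $\psi_->0>\psi_+$ & $S|$ & $SB_-$ & $SB_+$ & \\
17 & $\sigma,c,g$ & $\psi_C>0>\psi_+$ & $S|$ & $SC$ & $SB_+$ & \\
18 & $\sigma,c,g$ & $\psi_->0>\psi_C$ & $C|$ & $c$ & $CSB_+$ & \\
19 & $\sigma,c,g$ & $\psi_-,\psi_+<0$ & $C|$ & $c$ & $CB_-B_+$ & $(1,1)$\\
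\hline
\end{tabular}
\medskip
\caption{The transitions, up to symmetry: at an interior time (rows 1--11) and at the final time (rows 12--19).}\label{Table}
\end{table}

\begin{lemma}\label{LemList}
Up to the two symmetries, the events of codimension zero are the following, with their active functions in parentheses:
\[
\begin{gathered}
B_+|B_-\ (\sigma),\qquad B_+|C\ (\sigma,g),\qquad B|S\ (\sigma,c),\qquad S|C\ (\sigma,c,g),\\
B|\ (\gamma),\qquad B_+|\ (g),\qquad C|\ (\sigma,g).
\end{gathered}
\]
Each event of codimension one appears in Table \ref{Table}, with the signs shown there.
\end{lemma}

\begin{proof}
At an interior event, $\kappa_k\le1$ means $m_k\le2+d_k+d_{k+1}$. We go through the possible sets of active functions.

$\{\sigma\}$: the zero of $\sigma$ is simple and the control switches between its bounds.

$\{\sigma,g\}$: since $c\neq0$ there is no $S$ arc. The left arc is $B_+$ or $C$, the right one is $C$ or $B_-$, and $c>0$. They are not both $C$. We get $B_+|C$, its reverse, or row 1.

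$\{\sigma,c\}$: by (H3), either $\psi_->0>\psi_+$, which gives $B|S$, its reverse and rows 2--3, or $\psi_-\psi_+>0$, which gives row 4.

$\{\sigma,c,g\}$: by time reversal let $\psi_C>0$. By \eqref{SC}, the left arc is $B_+$ or $S$, so that $\psi_+<0$, and the right one is $C$ or $B_-$. They are not both $B$. We get $S|C$ and rows 5--6.

$\{\sigma,c,\psi_\pm\}$: there is an $S$ arc. By symmetry it is on the left and $\psi_+=0$, whence $\psi_+'>0$. On the right, an $S$ arc would have $\psi_+>0$ and a $B_+$ arc would have $\sigma>0$. This leaves row 7.

If $m_k=4$, neither arc is $B$. For $\{\sigma,c,g,\psi_+\}$ we have $\psi_C>0$, and \eqref{SC} gives row 8; the set $\{\sigma,c,g,\psi_-\}$ gives its reverse. The set $\{\sigma,c,\psi_\pm,\psi_\pm'\}$ gives row 9. For $\{\sigma,c,g,\psi_C\}$, equations \eqref{SC} exclude $C$ arcs if $\psi_C'<0$ and $S$ arcs if $\psi_C'>0$. These are rows 10--11.

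At the final time $m_N\le2+d_N$, one of $g,\gamma$ is active, and a $B$ arc that ends at a contact is $B_+$. This gives the three events of codimension zero and the events of rows 12--19. The sign of $\psi_C$ in rows 17--19 follows from \eqref{SC}. Finally, if $\psi_-<0$ then $\psi_+<0$ by (H3), so rows 18 and 19 cover the case $C|$ with $c=0$.
\end{proof}

\subsection{The two half-branches}\label{SecHalf}
An element of $\E^\pi$ with $\kappa=1$ is called a {\em transition}. Each of the two entries under ``Half-branches'' in its row defines a modification $G(\omega,\alpha,\lambda)$ of $\Sh$, with a scalar parameter $\lambda$. Let $(\tau,z)$ be the unknowns attached to the event of codimension one.

{\em If the entry is a function $h$}, which we call a {\em slack}, the equation $h=0$ at this event is replaced by $h=\lambda$.

{\em If the entry is a word}, a new arc of length $\lambda$ is inserted, starting from $(\tau,z)$. The next arc starts at its end; in rows 12--17 we take instead $\tau=T-\lambda$. The equations of the event are replaced by those of the new junctions, as listed in Lemma \ref{LemList}. We omit those that follow from the invariance of the manifold of the new arc. At the final time we require $\gamma=0$ if $\gamma$ was active, and $g=0$ otherwise.

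In rows 18--19 two arcs are inserted, ending at $T$, and $\lambda$ is the length of the first. The function $g$ decreases at a nonzero rate on the first and increases at a nonzero rate on the second. So the equation $g_T=g_\tau$ determines the second length as a smooth function with the sign of $\lambda$, and we eliminate it.

In the rows without a pair $(i,j)$, the new equations reduce to the old ones at $\lambda=0$. In the other rows they must be rescaled. Let $h(t)$ denote $\sigma$, $g$ or $c$ along the (first) new arc, according as it is of kind $B$, $S$ or $C$. The junction equations ask that $h$ vanish to order $i$ at $\tau$ and to order $j$ at $\tau+\lambda$. We replace these $i+j$ equations by the vanishing of the divided differences of $h$ of orders $0,\dots,i+j-1$ on these nodes. This is equivalent for $\lambda\ne0$. The divided differences are smooth in $\lambda$, and at $\lambda=0$ they are the derivatives of $h$ at $\tau$, up to factorials. These derivatives are
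\[
\sigma,\ c,\ \psi_\pm,\ \psi_\pm'\ \text{ for }B_\pm;\qquad g,\ (b/r)\psi_C\ \text{ for }S;\qquad c,\ \psi_C+(e/b)c\ \text{ for }C .
\]
Thus in all cases $G$ is smooth, and
\begin{equation}\label{G0}
G(\omega,\alpha,0)\ \text{ is the product of a smooth invertible matrix by }\Sh(\omega,\alpha).
\end{equation}

\begin{proposition}\label{PropLocal}
Let $\pi$ be as in Proposition \ref{PropSard}.
\begin{itemize}
\item[(a)] Near an element with $\kappa=0$, the elements of $\E^\pi$ are given by the nearby zeros of $\Sh$ with $\alpha\in[0,1]$, and they all have $\kappa=0$.
\item[(b)] Near a transition with $0<\alpha<1$, the set $\E^\pi$ is the union of the two curves $\{G=0,\ \lambda\ge0\}$ of its row. They are smoothly parametrized by $\lambda$ and meet only at $\lambda=0$. Their points with $\lambda>0$ have $\kappa=0$.
\end{itemize}
\end{proposition}

\begin{proof}
Steps 1 and 2 show that a nearby extremal solves one of the stated systems. Step 3 proves the converse.

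{\em Step 1: away from the events.} On a compact subinterval $J$ of an arc, each sufficiently close extremal has an arc of the same kind. This is clear for $B$ arcs. In the other cases $\sigma$ is uniformly small on a fixed larger interval. Suppose that $\sigma\ne0$ at some point of $J$. Then $|\sigma|$ grows from that point in one direction of time. For an $S$ arc it grows at least quadratically, since $\psi_-$ and $-\psi_+$ are bounded below, and for a $C$ arc at least linearly, since $c$ is. This is a contradiction. So $\sigma=0$ on $J$, and Lemma \ref{LemRules}(i)--(ii) gives the claim.

{\em Step 2: near an event.} Let $I$ be a small neighborhood of the event. By Step 1, we know the kind of arc of a nearby extremal at the ends of $I$ other than $0$ and $T$. Recall that $B_+$ arcs cannot start, and $B_-$ arcs cannot end, at a contact. At the final time, if $\gamma$ is not active then $g=0$ persists, and if $g$ is not active then $\gamma=0$ persists.

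With these facts, Lemma \ref{LemRules}(i)--(ii) shows that the word does not change at events of codimension zero. It also leaves only the words of the table in rows 1, 12, 14, 15, by (i), and in rows 2, 3, 5, 6, 16--18, by (ii). In row 13 the alternative is that of the complementarity between $g$ and $\gamma$. In rows 4 and 19, $c$ is strictly monotone, and we apply (i) on each side of its possible zero.

In rows 7--8 we have $\psi_->0$, so by (iii) a $B_-$ arc can only be the last one. In row 8, $g$ increases on $S$ and $B_+$ arcs, so the $C$ arc is also the last one. Before the last arc there are only $S$ and $B_+$ arcs, along which $\dot\psi_+=\psi_+'+O(|\psi_+|)>0$. A $B_+$ arc that is not adjacent to the last arc has $c=0$ at both ends, and it would contain two zeros of $\psi_+$. So there is no such arc.

In row 9 there is no $B_+$ arc, by (iii). Along $S$ and $B_-$ arcs, $\psi_-'$ is strictly increasing and $\dot\psi_-=\psi_-'+O(|\psi_-|)$. With an integrating factor we see that $\psi_-$ has at most two zeros. By (iii) there is at most one $B_-$ arc.

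In rows 10--11, $\sigma=0$ on $I$ by (ii), and $\dot\psi_C=\psi_C'+O(|\psi_C|+|c|)$ has a fixed sign. By (iv), $\psi_C$ vanishes in each arc with both ends in $I$. By \eqref{SC}, it also vanishes at each event $S|S$ or $C|C$. So at most one arc is inserted, and it is of the other kind.

If arcs are inserted, the extremal solves the corresponding system with $\lambda>0$. If none is inserted, it solves a slack system with $\lambda\ge0$, or $\Sh=0$ in rows 16--17. When the two adjacent arcs are of the same kind there is then no junction, and we take for $\tau$ the unique simple zero in $I$ of $c$ (rows 3--4), of $\psi_-'$ (row 9) or of $\psi_C$ (rows 10--11). Since $I$ can be taken arbitrarily small, the unknowns are close to their nominal values.

{\em Step 3: the inequalities.} Take a nearby zero of $\Sh$ in case (a), or of $G$ with $\lambda>0$ in case (b). We check the strict inequalities that define the arcs, and that no further function is active at the junctions. It follows that the zero is an extremal with $\kappa=0$. Its size is less than $R$ by continuity. Only neighborhoods of the events need attention.

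First consider a slack $h$ between two arcs of the same kind. Then $\dot h=k+O(|h|)$, where $k$ is a nonzero multiple of $c$, $\psi_-'$ or $\psi_C$. By the signs in the table, $k$ passes from negative to positive values at $\tau$. Since $h(\tau)=\lambda>0$, an integrating factor shows that $h>0$ on $I$.

Next consider an inserted arc with a pair $(i,j)$. At the transition $h^{(i+j)}\neq0$, so that along the new arc
\begin{equation}\label{factor}
h(t)=(t-\tau)^i\,(t-\tau-\lambda)^j\,k(t),
\end{equation}
where $k$ is smooth and has the sign of $h^{(i+j)}$. This sign is positive in rows 4, 7, 8, 9, 11 and negative in rows 10 and 19. So $h$ has the required sign inside the new arc. For the adjacent arcs we differentiate \eqref{factor} at the two ends.
\begin{itemize}
\item In rows 4 and 19, $c$ changes sign inside the new arc and is strictly monotone on $I$. This gives the signs of $\sigma$ and $c$ outside.
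\item In rows 7--8, $\psi_+(\tau)<0$ and $c(\tau+\lambda)>0$. Moreover $\psi_+$ increases before $\tau$, and $c$ increases after $\tau+\lambda$. In row 8, $g$ increases up to $\tau+\lambda$.
\item In row 9, $\psi_->0$ at both ends and $\psi_-'(\tau)<0<\psi_-'(\tau+\lambda)$. As $\psi_-'$ increases, $\psi_-$ remains positive on both $S$ arcs.
\item In rows 10--11, $\psi_C$ changes sign inside the new arc and is strictly monotone on $I$. By \eqref{SC}, $g<0$ outside in row 10, and $c>0$ outside in row 11.
\end{itemize}

In all remaining cases, including the events of codimension zero, each inequality that is not strict at the nominal event concerns a function that is strictly monotone on the arc in question, or else concerns $\sigma$, which is strictly convex or concave there. The inequalities follow by integration from the junctions, with the nominal signs. For instance, for the word $SCB_-$ in row 6, $g$ increases to $0$ on the $S$ arc and $c$ increases from $0$ on the $C$ arc, because $\psi_C>0$. On the $B_-$ arc, $g$ decreases from $0$, and $\sigma>0$ because $c>0$ at its start and $\psi_->0$.

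Finally, by \eqref{G0} and Proposition \ref{PropSard}, $D_{(\omega,\alpha)}G$ is invertible at the transition. The implicit function theorem gives the two curves. For $\lambda>0$ they are disjoint, since their words or their active functions differ.
\end{proof}

\section{Global convergence of the shooting algorithm}\label{SecConv}

The algorithm is as follows.
\begin{enumerate}
\item Draw $\pi$ and start from the extremal of $(P_0)$.
\item Follow the curve $\Sh(\omega,\alpha)=0$ of the current word by Newton continuation (see \cite{AG}), as long as the arcs have positive lengths and all the inequalities are strict. The parameter $\alpha$ may decrease.
\item When a length or a slack approaches zero, use it as the parameter $\lambda$ of the system $G=0$, and continue to $\lambda=0$. Leave along the other half-branch in the same row of Table \ref{Table}, and return to (2).
\item At $\alpha=1$, apply Newton's method to $\Sh(\cdot,1)=0$.
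\end{enumerate}

\begin{theorem}\label{ThMain}
Assume {\rm(H1)--(H3)}, and that $(P_0)$ has exactly one extremal, which is nondegenerate. Let $\eps$ be as in Lemma \ref{LemCompact}. The following holds for almost every $\pi\in Q$.

{\rm(a)} Suppose that $w(1)>0$, or that the extremals of $(P_1)$ are nondegenerate. Then $\E^\pi$ is a compact topological one-dimensional manifold, with boundary at $\alpha\in\{0,1\}$. It contains finitely many transitions, each of them described by Table \ref{Table}. Its elements with $\alpha=1$ are nondegenerate and odd in number, and the path issued from the extremal of $(P_0)$ ends at one of them. With small enough continuation steps, finitely many Newton iterations lead along this path to a point from which step {\rm(4)} converges quadratically.

{\rm(b)} Suppose that $w(1)=0$, with no further assumption on $(P_1)$. Then $\alpha\to1$ along the path, and each of its limit points is an extremal of $(P_1)$. For every $\bar\alpha<1$, the part with $\alpha\le\bar\alpha$ contains finitely many transitions and can be followed as in {\rm(a)}.
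\end{theorem}

\begin{proof}
Take $\pi$ as in Proposition \ref{PropSard}. An element with $0<\alpha<1$ has $\kappa\le1$. If $\kappa=0$, then $D\Sh$ is onto, and by Proposition \ref{PropLocal}(a) the set $\E^\pi$ is a smooth curve near it. If $\kappa=1$, Proposition \ref{PropLocal}(b) provides a neighborhood homeomorphic to an interval that contains no other transition. Near a nondegenerate element with $\alpha\in\{0,1\}$, the set $\E^\pi$ is a graph over a half-interval of values of $\alpha$, and contains no transition.

In case (a) these neighborhoods cover $\E^\pi$, which is compact by Lemma \ref{LemCompact}. So there are finitely many transitions, and $\E^\pi$ is a finite disjoint union of circles and compact intervals. The number of its boundary points is even, and exactly one of them has $\alpha=0$, because $w(0)=0$. The claims about $\alpha=1$ follow.

The path is a union of finitely many consecutive compact segments. Each is the solution curve $y(\lambda)$ of a smooth square system whose derivative in $y$ is invertible. Next to a transition this system is $G=0$. Elsewhere it is $\Sh=0$, with one coordinate of $(\omega,\alpha)$ as parameter. On each segment there is $\delta>0$ such that, from any point within distance $\delta$ of $y(\lambda)$, Newton's method converges quadratically to $y(\lambda)$ and its first iteration halves the error. If the steps are so small that $y$ varies by at most $\delta/2$, one iteration per step keeps the error below $\delta/2$. Where two segments meet, the unknowns of the second depend continuously on those of the first, so finitely many further iterations allow us to pass from one to the other. The last segment is parametrized by $\alpha$. This proves (a).

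In case (b), $\E^\pi\cap\{\alpha<1\}$ is a one-dimensional manifold with a single boundary point. The component of that point is closed in it and homeomorphic to a half-line. So it eventually leaves each of the compact sets $\E^\pi\cap\{\alpha\le\bar\alpha\}$. The assertions follow from the compactness of $\E^\pi$ and from $(P^\pi_1)=(P_1)$.
\end{proof}

\begin{remark}
The admissible step size and the choice of local parameters depend on the path, as usual in continuation methods. We give no estimate of the step size or of the number of transitions.
\end{remark}

\section{Application to systems with rate-limited inputs}\label{SecAppl}

Consider the following problem, with state $x=(y,v)$ and any number $m$ of inputs $v_i$:
\begin{equation}\label{Prate}
\begin{gathered}
\min\ \int_0^TL(t,y,v)\,\dd t+\phi(y_T,v_T);\qquad \dot y=F_0(t,y)+\sum_{i=1}^mv_iF_i(t,y),\\
\dot v_i=u_i\in[-1,1],\qquad V_i^-\le v_i\le V_i^+\quad\text{for }i=1,\dots,m .
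\end{gathered}
\end{equation}
The initial state is given, with $V_i^-<v_{i,0}<V_i^+$. We assume that the data are smooth, that the $F_i$ grow at most linearly in $y$, and that the Hessian $L_{vv}$ is diagonal and positive definite. No convexity in $y$ is required.

Fix $M>T(T+\max_i|v_{i,0}|)$. Define $(P_\alpha)$ by keeping the dynamics and taking as running cost, final cost and state constraints
\begin{gather*}
\alpha L+\tfrac12(1-\alpha)|v|^2,\qquad \alpha\phi+(1-\alpha)M\textstyle\sum_iv_{i,T},\\
g_i:=\big(v_i-V_i^-+(1-\alpha)T\big)\big(v_i-V_i^+-(1-\alpha)T\big)\le0 .
\end{gather*}
We call the pair $(u_i,g_i)$ a {\em channel}. Extremals now have one measure for each channel. The shooting function and the codimension are extended to this setting in the proof below.

\begin{theorem}\label{ThRate}
For this family, for small $\eps$ and almost every $\pi$, the conclusions of Theorem \ref{ThMain} hold. For $m\ge2$, the following two transitions are added to those of Table \ref{Table}:
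\begin{itemize}
\item[(20)] junctions of two different channels exchange their order;
\item[(21)] a singular control touches a bound at a junction of another channel, and a $B$ arc appears around that junction.
\end{itemize}
If moreover the dynamics are affine in $(y,v)$, and $L$ and $\phi$ are convex in $(y,v)$, then $\alpha$ is nondecreasing along the path. The trajectories on the path are then global minimizers, and they converge to the unique minimizer of $(P_1^\pi)$.
\end{theorem}

\begin{proof}
{\em Step 1: the hypotheses.} In channel $i$ we have $\sigma_i=p_{v_i}$ and $c_i=-\tilde L_{v_i}-p_yF_i$, where $\tilde L$ is the running cost of $(P^\pi_\alpha)$. The function $c_i$ depends neither on $p_v$ nor on $v_l$ for $l\ne i$. Hence \eqref{basic} holds in each channel, with $e_i=0$ and $r_i=\tilde L_{v_iv_i}>0$, and its coefficients involve no other control or measure. So (H2) and (H3) hold, and Lemmas \ref{LemMult}, \ref{LemCompact} and \ref{LemRules} apply channel by channel.

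The states are bounded. So is $p_y$, whose equation does not involve $p_v$ or the measures. Thus the $c_i$ and the densities $\nu_i$ are bounded. The final atoms are bounded by \eqref{transv} and the inequality $b_i\sigma_i\le0$ of Lemma \ref{LemMult}. This gives (H1).

For $\alpha=0$ the state constraints cannot be reached, $p_y=0$, and $\sigma_{i,t}=M+\int_t^Tv_i>0$. So $u_i\equiv-1$ gives the only extremal. It is nondegenerate, since its linearized shooting equations determine first the state and then the costate. For $m=1$ we can now apply Theorem \ref{ThMain}. Steps 2--4 treat $m\ge2$.

{\em Step 2: finitely many events.} A {\em mode} is a choice of a kind of arc in each channel. It defines a smooth vector field and an invariant manifold, as in Section \ref{SecShooting}. The sequence $(\psi_j^{(k)})_k$ of a channel is now computed with the other channels following a given mode. Note that the densities $\nu_i$ affect only $p_v$, which enters no $\psi_j$.

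Call $c$ the function of level $0$, and $\psi_j^{(k-1)}$ that of level $k$. Vary the component of $\eta$ along $v_i$ by $(t-\tau)^k$. This changes the function $c_i$ by $-w(t-\tau)^k$, and it changes no other $c_l$ or $\rho_l$. It affects the flow of $(y,v,p_y)$ only through the singular control of channel $i$, hence by $O(|t-\tau|^k)$. So at $\tau$ it changes the function of level $k$ in channel $i$, and no other function of level at most $k$. This replaces \eqref{triang}. In particular, almost surely, no sequence $(\psi_j^{(k)})_k$ vanishes identically where $w>0$, for any channel and mode.

Fix $\theta<T$. By Step 1 of the proof of Proposition \ref{PropFinite}, on a right neighborhood of $\theta$ each channel either lies in one arc or satisfies \eqref{star}. In the latter case call it {\em unresolved}. Compare the extremal with the flow in which the unresolved channels use their $u_j$ and the others follow their arcs. Let $M(t)$ be the maximum over $[\theta,t]$ of the $|\psi_j|$ of all the unresolved channels, and let $k$ be the least order of vanishing of these functions along the comparison flow. Step 2 of that proof gives $M(t)=O((t-\theta)^k)$, and shows that a function $\psi_j$ of order $k$ has no zero to the right of $\theta$. Its channel then lies in one arc. We repeat the argument until no unresolved channel is left.

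{\em Step 3: codimension.} Define $\Sh$ by \eqref{shoot}, using the events and active functions of all channels. At an event, each sequence $(\psi_j^{(k)})_k$ may be computed with the left or with the right mode, and we admit all these choices. Let $m^i$ be the number of active functions of channel $i$, and let $d^i,\bar d^i\in\{0,1\}$ refer to its left and right arcs. Then \eqref{count} holds if the codimension of an event is defined as
\[
\sum_i(m^i-d^i-\bar d^i)-1\ \text{ in }(0,T),\qquad \sum_i(m^i-1-d^i)\ \text{ at }T,
\]
and symmetrically at $0$. The proof of Proposition \ref{PropSard} applies, with modes in place of arcs, and yields $\kappa\le1$ for all these choices.

At an endpoint, it follows that at most one channel has positive codimension. At an interior event, $m^i-d^i-\bar d^i$ is zero for a channel without an event, and at least one otherwise. So at most two channels have an event. If only one has, the feedback terms of the others can be included in $X_0$, since they annihilate its functions $g,\sigma,c$. Section \ref{SecTrans} then applies as it stands, and the same is true at the endpoints.

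If two channels have an event, each satisfies $m^i=1+d^i+\bar d^i$. The proof of Lemma \ref{LemList} shows that each event is a junction of codimension zero, or else is $S|S$ with active functions $\sigma,c,\psi_\pm$. In the latter case $\psi_\pm'$ is nonzero for both modes, with opposite signs. So the modes differ, and the other channel has a junction. These are the situations (20) and (21).

{\em Step 4: the new transitions.} The analysis of junctions of codimension zero in Proposition \ref{PropLocal} uses only \eqref{basic}. It is therefore valid whatever happens in the other channels. For (20), the two systems $G$ are obtained by placing one junction at $\tau$ and the other at $\tau+\lambda$. They satisfy \eqref{G0}, and the conclusion of Proposition \ref{PropLocal}(b) follows.

For (21), let $\psi=\psi_-$ be the active function in the singular channel, and let $\tau$ be the junction time of the other one. The values of $\psi'$ for the two modes are $-k_L<0$ and $k_R>0$. On a nearby extremal there is no $B_+$ arc in the singular channel, and $\psi$ decreases before $\tau$ and increases after it. By Lemma \ref{LemRules}(iii) there is at most one $B_-$ arc, and it contains $\tau$. The case without such an arc is described by the slack $\psi(\tau)$.

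Otherwise, write the arc as $J=(\tau-(1-\vartheta)\lambda,\tau+\vartheta\lambda)$, with midpoint $\bar t$. The junction equations are $\sigma=c=0$ at its left end, together with
\[
\int_J\psi\,\dd t=0,\qquad\int_J(t-\bar t)\,\psi\,\dd t=0 .
\]
After multiplication by $12/\lambda^3$, the last equation is smooth in $\lambda$ and reads
\[
(k_L+k_R)\,\vartheta^2(3-2\vartheta)-k_L+O(\lambda)=0 .
\]
It has a unique root $\vartheta\in[0,1]$, which is interior and simple, and we eliminate $\vartheta$. The first integral divided by $\lambda$ is $\psi(\tau)+O(\lambda)$, so \eqref{G0} holds.

Conversely, let these equations hold with $\lambda>0$. Then $\psi$ is orthogonal to the affine functions on $J$, so it changes sign at least twice there. Since it decreases and then increases, its signs are $+,-,+$, and it is positive at the ends of $J$ and on the adjacent $S$ arcs. Hence $c$ has the signs $+,-$ on $J$, and $\sigma>0$ on $J$. So Proposition \ref{PropLocal}(b) holds for (21) too, and the proof of Theorem \ref{ThMain} applies.

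{\em Step 5: the convex case.} Now every extremal is a global minimizer. The difference $(\delta y,\delta v)$ of two minimizers lies in the kernel of the Hessian of the running cost. So $|\delta v|=O(|\delta y|)$, and both vanish by Gronwall's lemma. For each $\alpha$, the multipliers of size at most $R$ form a convex set. Hence the level sets of $\alpha$ along the path are connected, and $\alpha$ is monotone. Convergence follows from compactness and from the uniqueness of the minimizer.
\end{proof}

\begin{remark}[The regulator problem]
The example of \cite{ABG22} is a convex instance of \eqref{Prate}, with an unreachable upper bound on $v$. One minimizes $\frac12\int_0^5(y^2+v^2)\,\dd t+\frac12y_5^2$ subject to $\dot y=v$, $(y_0,v_0)=(0,1)$ and $v\ge-V$, where $V=0.2$. Taking $V\geq0.2$ as a parameter gives a simple illustration of the table. On the singular arc $v=-y$ and $u=y$. For $V>\sqrt2-1$ the solution is $B_-S$, with junction at $t=\sqrt2$. At $V=\sqrt2-1$ it undergoes the transition of row 6, up to symmetry, and becomes $B_-CS$. The constrained arc is $\big(1+V,(1+V^2)/(2V)\big)$, which is $(1.2,\,2.6)$ for $V=0.2$, as found in \cite{ABG22}. For all these $V$ the final event is that of row 16. Thus, without a perturbation, an event of codimension one can persist on a whole interval of parameters.
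\end{remark}

\section{Conclusion}

Under hypotheses (H1)--(H3), and starting from a problem with a single nondegenerate extremal, continuation almost surely supplies the arc structure and the initial point that shooting needs. The method is finite when the final problem is nondegenerate or slightly perturbed. The proof rests on the count \eqref{codim}, which identifies the events that a random path can meet.

Our analysis does not cover saturation of the boundary control, state constraints of higher order, or vector controls that are coupled in the Legendre-Clebsch matrix. For nonconvex problems, optimality of the computed extremal must still be checked, for instance by the second order conditions of \cite{ABG16}.

\end{document}
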